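# Tight Bounds for Learning SHACL Shapes from Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitting is a shape that holds at given positive nodes of a data graph and at none of the given negative nodes. Gortworst, Okulmus, Ortiz and Turhan proved that fitting existence is ExpTime-complete for the SHACL fragment ELI\*. We extend this to every fragment between ELI and negation-free SHACL, including counting over regular paths, path equality, disjointness and closedness. We then show that the existence of a *most specific* ELI\* fitting is 2ExpTime-complete, and ExpTime-complete for each fixed bound of at least three on the number of positive examples. This corrects the exponential and polynomial upper bounds previously stated for that problem. Our upper bounds for most specific fittings allow existential restrictions over any finite set of regular paths. All results hold for recursive catalogues under the well-founded, stable and supported semantics.

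## 1 Introduction

SHACL shapes describe the structure expected of the nodes of an RDF graph. Many graphs come without shapes, so one would like to derive shapes from nodes that a user marks as positive or negative. A shape that separates the two sets is a *fitting*. A fitting that implies all other fittings is a *most specific fitting* (MSF).

For the Description Logic ELI, the existence of a fitting and the existence of an MSF are both ExpTime-complete [3,6]; see also [8]. The closest work to ours is that of Gortworst et al. [7], who introduced these problems for SHACL with recursive catalogues. Their target language ELI\* adds reachability ∃r\*.C to ELI. They prove that fitting existence is ExpTime-complete, and leave counting, regular paths, path equality and closedness open. They also state that MSF existence is in ExpTime, and in PTime under the well-founded semantics when the number of positive examples is bounded.

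Reachability matters more for MSFs than those bounds suggest, because it expresses case distinctions.

**Example 1.** Take the edges r(a₁,b₁) and r(b₂,a₂), where a₁ and a₂ are labelled A and are the positive examples. The fitting A ∧ ∃r\*.∃r⁻.⊤ is equivalent to A ∧ (∃r.⊤ ∨ ∃r⁻.⊤). Each node satisfying it is the image of a₁ or a₂ under a homomorphism from that example's component, so it is an MSF.

The MSF procedure in [7, Sect. 5] relies on characterising containment of ELI\* shapes by simulations between description trees. This characterisation fails: ∃r\*.∃r.⊤ implies ∃r.⊤, but its description tree has no r-edge at the root. We show that the stated bounds cannot be recovered by another method either.

We obtain three results.

- Fitting existence is in ExpTime for every fragment obtained by selecting SHACL constructors. It is ExpTime-complete for all fragments between ELI and negation-free SHACL (Theorem 1).
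- For ELI with any finite set of regular paths, MSFs can be decided and computed in doubly exponential time. Exponential time suffices for boundedly many positive examples (Theorem 2).
- Both MSF bounds are optimal already for ELI\*, the second from three positive examples on (Theorem 3). By the time hierarchy theorem, this refutes the two MSF bounds of [7].

Several ingredients are known. Enumerating formulas up to equivalence on the examples is standard [9], as are products and simulations [3,7,8]. Canonical models for reachability, and the idea of emulating disjunction in tree patterns, appear in [10]. Our profiles resemble the annotations used for two-way automata [12]. MSF existence is a boundedness problem for monadic fixpoints, and such problems are decidable over trees in great generality [2]; we argue directly to get the exact complexity. The main new construction is the lower bound in Section 6.

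## 2 Preliminaries

We use the setting of [7]. A *data graph* G has a finite node set V, edges labelled with role names, and nodes labelled with sets of class names. A *role* is a role name or its inverse. Shapes and paths are given by

> φ ::= ⊤ | S | test(X) | closed(Q) | eq(π,r) | disj(π,r) | ¬φ | φ∧φ | ∃^{≥n}π.φ
>
> π ::= id | r | π⁻ | π·π | π∪π | π\*

where S is a shape name, X a class name or node, Q a set of role names, and r a role. A path π denotes a nonempty regular language L(π) of role words, and hence a relation on V. At a node v:

- test(X), also written X, says that v has label X or equals X;
- closed(Q) says that all outgoing edges of v have labels in Q;
- eq(π,r) and disj(π,r) say that the sets of π-successors and r-successors are equal or disjoint, respectively;
- ∃^{≥n}π.φ says that at least n π-successors satisfy φ. We write ∃ for ∃^{≥1}.

A *catalogue* 𝒞 is a finite set of possibly recursive declarations S := φ. A semantics associates with (G,𝒞) a set of *assignments* α, which map the shape names of 𝒞 to sets of nodes occurring in G or 𝒞. The *adorned graph* G^α records α in its labels, after which shape names behave as class names.

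We consider the well-founded (WFS), stable (STS) and supported (SUS) semantics, and need only the following.

**Fact 1** ([1,5,11]; see [7, Thm. 1]). *The unique WFS assignment is computable in polynomial time. Whether an assignment is stable, or supported, is decidable in polynomial time.*

Thus all assignments can be listed in exponential time.

## 3 Fitting Problems and Target Languages

**Definition 1** ([7]). A *fitting instance* is a tuple (G,𝒞,𝒫,𝒩,Σ) with 𝒫,𝒩 ⊆ V and a finite signature Σ. An *𝓛 fitting* is a Σ-shape of the language 𝓛 that, under some assignment, holds at all nodes of 𝒫 and no node of 𝒩. It is an *MSF* if it implies every 𝓛 fitting. Implication refers to all nodes of all finite adorned graphs.

*Target languages.* A *fragment* is given by a choice of shape constructors, where counting may be restricted to n = 1, and a choice of paths. The paths are either those generated by some of the path constructors, or a finite set ℛ supplied with the instance.

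The fragment ELI[ℛ] has ⊤, class and shape names, ∧, and ∃π for π ∈ ℛ. Taking the roles over Σ as ℛ gives ELI. Adding r\* for each of them gives ELI\*.

*Products.* Fix ℛ over Σ and an empty catalogue. In the rest of this section, shapes are ELI[ℛ] shapes over Σ. Let p be a tuple listing 𝒫, and consider the node tuples t of the same length.

The *labels* of t are the class names in Σ common to its entries. There is a *step* t →π t′ if each t′ᵢ is a π-successor of tᵢ. A shape *holds at t* if it holds at all entries. Let D₀(t) be the conjunction of the labels of t, and let

> D_{m+1}(t) = D₀(t) ∧ ⋀ { ∃π.D_m(t′) : π ∈ ℛ, t →π t′ }.

A *simulation* into a possibly infinite graph is a set of pairs (t,v) in which v has the labels of t, and for each step t →π t′ some π-successor of v is paired with t′. We write t ≼ v if some simulation contains (t,v).

**Lemma 1.**

1. *If t ≼ v, then v satisfies every shape that holds at t.*
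2. *D_m(t) holds at t and implies every shape of depth at most m that holds at t.*
3. *If a node v of a finite graph satisfies all D_m(t), then t ≼ v.*

*Proof.* Items 1 and 2 follow by induction on depth. For item 3, the pairs in question form a simulation. Indeed, one of the finitely many π-successors of v satisfies D_m(t′) for infinitely many m, and hence for all m. ∎

Call p *bounded* if some shape C holds at p and every node v of a finite graph that satisfies C has p ≼ v. Such a C is a *witness*.

**Lemma 2.** *With an empty catalogue, a fitting exists iff p ⋠ v for all v ∈ 𝒩. In that case the MSFs are exactly the witnesses.*

*Proof.* The first claim follows from Lemma 1. If C is an MSF, then each C ∧ D_m(p) is a fitting, so C implies all D_m(p) and is a witness. Conversely, a witness fails on 𝒩 and implies every shape that holds at p. ∎

Both of our reductions use bipartite graphs whose edges carry one role s and lead from *parity* 0 to parity 1. We write ◇ for ∃s at parity 0 and for ∃s⁻ at parity 1. Correspondingly, a *neighbour* of a node is an s-successor at parity 0 and an s-predecessor at parity 1.

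## 4 Complexity of Fitting Existence beyond ELI\*

**Proposition 1.** *For every fragment, fitting existence is in ExpTime under WFS, STS and SUS.*

*Proof.* Compute the relations on V defined by the allowed paths. For a finite set ℛ, evaluate its members. Otherwise close the atomic relations under the chosen constructors, which yields at most 2^{|V|²} relations.

For each assignment α, close the extensions of the allowed atomic shapes in G^α under the allowed shape constructors. There are at most 2^{|V|} extensions, and thresholds n ≤ |V|+1 suffice. Each constructor depends only on the extensions of its arguments, so this computes the definable sets in exponential time. Accept if one of them contains 𝒫 and is disjoint from 𝒩. ∎

Richer languages admit more fittings, so hardness needs a reduction that makes the additional constructors useless.

**Proposition 2.** *Fitting existence is ExpTime-hard for every language between ELI and negation-free SHACL, even with one role name and an empty catalogue.*

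*Proof.* We reduce from ELI fitting existence, which is ExpTime-hard [3,6]. Let (G,𝒫,𝒩) be an instance with unrestricted signature and 𝒫 ≠ ∅.

Build Ĝ by subdividing each r-edge with three nodes, labelled in order by fresh names A_{r,1}, A_{r,2}, A_{r,3}. Original nodes keep their labels, get a fresh label O, and have parity 0. All edges become s-edges. Call the fresh labels *sorts*. Each node has one sort, and adjacent nodes have different sorts.

The new graph is the disjoint union of four parts.

- A copy of Ĝ containing the positive examples 𝒫.
- A copy of Ĝ containing 𝒩, with two more nodes b and ω. The node b is unlabelled and has s-edges to and from ω and every node of this copy. The node ω has all labels and an s-loop.
- A positive example o with all labels and an s-loop.
- The graph on ℤ₅ with all labels, edges i→i+1 and i→i+2, and positive example 0.

Given an ELI fitting for the old instance, recursively replace ∃r.C by

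> ◇(A_{r,1} ∧ ◇(A_{r,2} ∧ ◇(A_{r,3} ∧ ◇(O ∧ C)))),

reversing the order of the A_{r,j} for inverse roles. Every step demands a label, so b cannot be entered. The result fits the new instance.

Now suppose that there is no ELI fitting, so p ≼ v₀ for some v₀ ∈ 𝒩. Let φ be negation-free and true at all new positive examples. Replace its subshapes with threshold 0 by ⊤. Then each subshape holds at o and somewhere in ℤ₅. This excludes tests for nodes, disj, thresholds above 1, and closed(Q) with s ∉ Q.

In ℤ₅, each word other than the role r reaches a node that is not an r-successor. So eq(π,r) can occur only if L(π) = {r}. Hence all remaining eq and closed atoms hold everywhere, and we may assume that φ uses only ⊤, labels, ∧ and ∃π.

Relate tuples in the first part to nodes in the second as follows.

- Tuples of original nodes are related according to ≼.
- The tuple of the j-th inner nodes of r-edges (aᵢ,cᵢ) is related to the j-th inner node of an r-edge (a′,c′) if a ≼ a′ and c ≼ c′.
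- Tuples without a common label are related to b, and all tuples are related to ω.

This is a simulation for all paths. Suppose that the entries move along words of L(π).

- If all the words are empty, stay.
- If one has length at least two, or one is nonempty and we are at b or ω, follow it to ω.
- Otherwise we are in Ĝ, all words have length at most one, and some entry moves. If the new entries have a common sort, then all of them moved, and we follow using ≼. If not, they have no common label, and we move to b.

So v₀ satisfies φ, and φ is not a fitting. ∎

Together the two propositions give our first result.

**Theorem 1.** *Under WFS, STS and SUS, fitting existence is in ExpTime for every fragment, and ExpTime-complete for every negation-free fragment containing ELI.*

## 5 Computation of Most Specific Fittings with Regular Paths

We first assume an empty catalogue and decide whether p is bounded in ELI[ℛ].

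*Expansions.* An *expansion* of D_m(t) is obtained from its description tree by replacing each π-edge with a path that spells a word of L(π). Inner nodes are unlabelled. For the empty word, the two endpoints are merged.

The root of an expansion satisfies D_m(t). Conversely, each node satisfying D_m(t) is the homomorphic image of the root of an expansion. By Lemma 1(2), p is therefore unbounded iff for every m some expansion of D_m(p) has a root v with p ⋠ v.

*Refutations.* For each π ∈ ℛ fix a nondeterministic automaton for L(π) without ε-transitions and with initial state q_π. An *obligation* is a class name A ∈ Σ, a tuple t, or a pair (q,t) with q an automaton state.

A *refutation* assigns to each node v a partial map ρ_v from obligations to ℚ, subject to the following conditions. An inequality requires both sides to be defined.

- **R1.** If ρ_v(A) is defined, then v is not labelled A.
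- **R2.** If ρ_v(t) is defined, then ρ_v(A) is defined for a label A of t, or ρ_v(q_π,t′) < ρ_v(t) for some step t →π t′.
- **R3.** If ρ_v(q,t) is defined and q is final, then ρ_v(t) ≤ ρ_v(q,t).
- **R4.** If ρ_v(q,t) is defined, q has an r-transition to q′, and v′ is an r-successor of v, then ρ_{v′}(q′,t) ≤ ρ_v(q,t).

**Lemma 3.** *In a finite graph, t ⋠ v iff ρ_v(t) is defined in some refutation.*

*Proof.* For "if", use induction over the finitely many values. By R1–R4, either v lacks a label of t, or there is a step t →π t′ with ρ_{v′}(t′) < ρ_v(t) for all π-successors v′ of v.

For "only if", let ρ_v(t) be the least m such that v fails D_m(t), if there is one. Put ρ_v(A) = 0 if v lacks A. Let ρ_v(q,t) be the maximum of ρ_{v′}(t) over the nodes v′ reached from v by words accepted from q, provided all these values are defined. The empty maximum is 0. Then R1–R4 hold, and Lemma 1(3) gives the claim. ∎

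*Profiles.* The *profile* of ρ_v is its domain together with the induced total preorder. Whether R1–R3 hold depends only on the profile and the labels of v. If they hold, the profile is *valid* for these labels.

Write κ ⇒_r κ′ if some two maps with these profiles satisfy R4 in both directions across an r-edge. Write κ ⇒_π κ′ if a sequence of such transitions leads from κ to κ′, spells a word of L(π), and has inner profiles that are valid for the empty label set. Define

> W₀ = { (t,κ) : κ is valid for the labels of t },
>
> W_{m+1} = { (t,κ) ∈ W₀ : for each t →π t′ there is κ′ with κ ⇒_π κ′ and (t′,κ′) ∈ W_m }.

**Lemma 4.** *(t,κ) ∈ W_m iff some expansion of D_m(t) has a refutation with profile κ at its root.*

*Proof.* We use induction on m. For "if", restrict the refutation to the paths and subexpansions below the root.

For "only if", fix a map with profile κ at the root. Every order isomorphism between finite subsets of ℚ extends to an order automorphism of ℚ. So the chosen map can be extended, edge by edge, along each path witnessing κ ⇒_π κ′. For the same reason, the refutation given by induction for (t′,κ′) can be rescaled to agree with the last map on the path.

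At merged nodes, R1 holds for each contributing label set and thus for their union. Condition R4 concerns one edge at a time and is preserved as well. ∎

**Theorem 2.** *Let the finite set ℛ be part of the input. Under WFS, STS and SUS, the existence of an ELI[ℛ] MSF is in 2ExpTime, and in ExpTime if |𝒫| is bounded by a constant. If an MSF exists, one can be computed within the same bounds, with equal subshapes shared.*

*Proof.* Let d be the number of obligations. It is exponential in general and polynomial for bounded |𝒫|. There are at most (d+1)^d profiles. We find ⇒_r by enumerating preorders on at most 2d elements, and ⇒_π by reachability.

The decreasing sequence W_m thus becomes stationary at an index m found in time 2^{poly(d)}. By Lemmas 3 and 4, p is bounded iff this W_m contains no pair (p,κ) with p in the domain of κ. In that case D_m(p) is a witness. Lemma 2 now settles the case of an empty catalogue.

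For an arbitrary catalogue, write p_α for p evaluated in G^α, and call α *useful* if G^α admits a fitting. We claim that an MSF exists iff some useful α satisfies:

1. p_α is bounded;
2. p_β ≼ v for all useful β and all v ∈ 𝒫, where v is taken in G^α.

Let C be an MSF that fits under α. Then item 1 holds by Lemma 2. For useful β and large m, the shape D_m(p_β) is a fitting. It is implied by C and therefore holds on 𝒫 in G^α, which gives item 2. Conversely, by item 2 every fitting holds at p_α, so it is implied by a witness for p_α.

By Fact 1, the criterion can be tested within the stated bounds. ∎

## 6 Hardness of Most Specific Fitting Existence in ELI\*

We reduce from acceptance by an alternating Turing machine M. The positive examples require an infinite tree of tape rows, whose contents each model chooses through case distinctions like the one in Example 1. A branch may end at a computation error, and a clock ensures that every branch has one. The examples also require a successful search for an error, before acceptance, from the initial row. These requirements have a finite description exactly if M rejects.

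### 6.1 Controlling starred steps

Fix k ≥ 2, write [k] = {1,…,k}, and let Λ be a finite set of class names. The role names are s, r₁,…,r_k.

**Definition 2.** A *decorated tree* K is a tree with at least two nodes, with labels from Λ and with alternating parities. Some leaves are *wild*. For each j ∈ [k], each node has a *j-switch*, which is *absent*, *dead* or *live*.

The graph G(K) consists of the tree, with s-edges from parity 0 to parity 1, and the following additions. A *stub* is a fresh unlabelled node.

- There are *sinks* ω₀,…,ω_k, each with all labels and an s-loop. For j ≥ 1, ω_j has an r_j-loop. Each ω_j has an r_{j′}-edge to a stub for every j′ ∈ [k]∖{j}.
- A dead j-switch gives an r_j-edge to a stub. A live one gives an r_j-edge to ω_j.
- Nodes of parity 0 get an s-edge from ω₀, and nodes of parity 1 get one to ω₀. Wild nodes get both.

Thus the neighbours of a non-wild tree node are exactly the adjacent tree nodes.

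Let Ω have two nodes 0 and 1 with all labels, the edge s(0,1), and r_j-edges from each σ ∈ {0,1} to stubs (σ,j).

Our instance is the disjoint union of Ω and G(K₁),…,G(K_k), for finite trees Kᵢ defined below. The positive examples are 0 and the roots of the Kᵢ, which have parity 0. There are no negative examples and no catalogue, and the signature is unrestricted. By Lemma 2, an MSF exists iff p is bounded.

From now on a tuple t has t₀ ∈ Ω and tᵢ ∈ G(Kᵢ). Let Ω_a be the ELI shape describing Ω from its node a.

A node is *beyond j* if it is the target of an r_j-edge or a stub of ω_j. Put f(t) = σ if t₀ = (σ,j) and some entry of t is not beyond j. In all other cases put f(t) = t₀.

**Lemma 5.** *The map f preserves labels, and t →π t′ implies that f(t′) is a π-successor of f(t). Hence t ≼ v whenever v satisfies Ω_{f(t)}.*

*Proof.* If f(t) is a stub, then so is t₀, and t has no labels. Edges with a label other than r_j preserve being beyond j in both directions. This settles the steps along s, and the steps along r_j when t₀ is a stub for another role.

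In the remaining forward steps along r_j, both f(t) and f(t′) lie in {σ,(σ,j)}. Entries beyond j stay beyond j, which settles r_j\*. An unstarred step has t₀ = σ and puts all entries beyond j, so it maps to the edge from σ to (σ,j). Backward steps are symmetric. ∎

For a parity σ, usually left implicit, define

> Esc = ⋀ { ∃π.Ω_τ : π ∈ {s\*, (s⁻)\*} and τ is a π-successor of σ in Ω },
>
> Live_j = ∃r_j\*.Ω_σ ∧ ∃r_j.Ω_{(σ,j)}.

The shape δ(K,u) describes a finite decorated tree K from u, using ◇ for its edges. At each node it requires the labels, Esc, Live_j for live switches, ∃r_j.⊤ for dead switches, and ◇Ω_{1−σ} if the node is wild.

We write ⟨L,J⟩ for a wild node with labels L, live switches J and all other switches absent. We use the same notation for the shape required at that node.

All these shapes hold at σ in Ω, and therefore at every sink. They also hold at the nodes of G(K) that they describe. In particular, Esc holds because every tree node reaches ω₀ along both s\* and (s⁻)\*.

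A *partial tuple* u of parity σ picks nodes uᵢ ∈ Kᵢ of parity σ for some of the indices i ∈ [k]. Its labels are those common to its entries. A *neighbour* of u moves every entry to an adjacent tree node, except that wild entries may instead be dropped.

A tuple t is *over* u if f(t) = σ and, wherever uᵢ is defined, tᵢ is uᵢ or one of its stubs. A node v *covers* u if t ≼ v for all t over u. Covering a restriction of u implies covering u. By Lemma 5, a node satisfying Ω_σ covers all partial tuples of parity σ.

**Lemma 6.** *Let Z be a set of pairs (u,v), each of which satisfies:*

1. *v has the labels of u and satisfies Esc.*
2. *For each neighbour u′ of u, some neighbour v′ of v covers u′ or has (u′,v′) ∈ Z.*
3. *For each j, one of the following holds:*
   - *(a) v satisfies Live_j;*
   - *(b) no entry of u has a live j-switch, and v has an r_j-successor if all entries have dead ones;*
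   - *(c) the j-switch of some entry uᵢ is absent, and some r_j\*-successor of v covers that single entry.*

*Then v covers u for all (u,v) ∈ Z.*

*Proof.* For each (u,v) ∈ Z, add two kinds of pairs to ≼:

- (t,v), where t is over u;
- (t,v′), where v′ is an r_j-successor of v, f(t) = (σ,j), and tᵢ is the r_j-stub of uᵢ wherever uᵢ is defined.

We show that the result is a simulation. Labels are preserved. Since Ω has no loops, every step that leaves f unchanged is starred.

Consider a step t →π t′ at a pair of the first kind.

- A starred step along s or s⁻ is answered by Esc and Lemma 5.
- After an unstarred one, t′ is over a neighbour of u, and item 2 applies.
- After a backward step along r_j, t′ is over u, and we stay.
- After a forward step along r_j, we have f(t′) ∈ {σ,(σ,j)}. In case (a), use Live_j and Lemma 5. In case (b), stay if f(t′) = σ. Otherwise the entries at the indices of u are the r_j-stubs of the uᵢ, and we move to a pair of the second kind. In case (c), t′ᵢ = tᵢ is not beyond j. So t′ is over uᵢ, and we move to the node covering it.

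At a pair of the second kind, a step that preserves f preserves the entries at the indices of u, and we stay. Any other step goes backward along r_j to a tuple over u, and we return to v. ∎

Applying the lemma to a match of δ, or to a single pair, gives the following.

**Corollary 1.**

1. *A node satisfying δ(Kᵢ,uᵢ) covers uᵢ.*
2. *A node satisfying ⟨L,J⟩ covers u if the labels of u lie in L and, for each j ∉ J, the j-switch is live in no entry of u and absent in some entry.*

### 6.2 Encoding computations

Let Δ = {0,…,b−1} and n = b^k. A *row* maps the positions Δ^k, read as numbers in base b, to symbols in {0,1}^h.

A *pattern* consists of literals numbered 1,…,m and nonempty sets R₁,…,R_k ⊆ Δ^m. Each literal specifies a symbol and refers to one of two rows c, c′. The pattern *matches* if there are ξᵢ ∈ Rᵢ such that each literal ν finds its symbol at position (ξ₁(ν),…,ξ_k(ν)) of its row.

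A property is *detectable* if it is a polynomial-time computable disjunction of patterns with boundedly many literals. Detectable properties are closed under binary conjunction and disjunction. The occurrence of a given 2×2 window is detectable, because the pairs of consecutive positions form a union of k product sets, one for each carry length. So is its occurrence at the left or right end.

**Lemma 7.** *Let M be an alternating machine with its input built in, which uses at most n cells and halts in fewer than 2^n steps. There are an initial row c₀, a set of accepting rows, a map up from rows to {1,2}, and relations →_left and →_right such that:*

1. *The properties "c ≠ c₀", "c is not accepting", "up(c) = l" and "c ↛_d c′" are detectable.*
2. *Each step c →_d c′ changes up, and no chain has 2^n steps.*
3. *M accepts iff c₀ ∈ Acc. Here Acc is the least set that contains the accepting rows and each row with both a left and a right successor in Acc.*

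*Proof.* Assume that M accepts with its head on the first cell and that universal configurations have two transitions. A symbol records a tape letter, an optional head state, the last transition, a bit for up, and a clock bit. Acceptance and up are read from the first cell. The row c₀ has the initial head in its first cell and is otherwise blank, with clock 0.

Define c →_d c′ by the usual forbidden windows. All cells of c′ name the same transition. It must be applicable at the head, be the d-th transition if the state is universal, and produce c′. The up bit of the first cell flips.

The clock is incremented without overflow. That is, its first bit flips, each later bit flips iff its predecessor changes from 1 to 0, and its last bit does not change from 1 to 0. These are window conditions too, and they give item 2 for arbitrary rows. ∎

Alternating exponential space equals 2ExpTime, and alternating polynomial space equals ExpTime [4]. So deciding c₀ ∈ Acc is 2ExpTime-hard for b = 2 and polynomial k. It is ExpTime-hard for k = 2 and polynomial b.

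### 6.3 The examples

We describe a graph H, in general of exponential size, and fold it into the trees Kᵢ.

Let Q = {0,1} × {left,right}. The two components of a ∈ Q are its *phase* and its *direction* d(a). The set Λ consists of *names* and *data labels*. The data labels are val(l,a) and ph(l,e) for l ∈ {1,2}, a ∈ Q and e ∈ {0,1}, the labels dig(i,y) for i ∈ [k] and y ∈ Δ, and Zero.

*Tests.* The term [L; T₁,…,T_m] denotes a node with labels L and subtrees T₁,…,T_m. A dot stands for a fresh name. The marker Φ makes all switches of the node dead, so it asks for ⋀_j ∃r_j.⊤. Unmentioned switches are absent. An *Or node* Or(T₁,…,T_m) is [·; T₁,…,T_m] at parity 1, and the T's are its *alternatives*. All copies of a test use the same names.

The test for a pattern consists of k nested Or nodes. At level i there is one alternative [N_{i,ξᵢ}, Φ; …] for each ξᵢ ∈ Rᵢ. Below the last alternative, each literal ν on c contributes the *cell test*

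> [·, dig(1,ξ₁(ν)), …, dig(k,ξ_k(ν)); B₁,…,B_h].

Here B_z is [Bit_z, Zero] if the z-th bit of the literal's symbol is 0. Otherwise it is [Bit_z] with a dead 1-switch.

For a two-row pattern, the test has parameters l and a′. The last alternative then has the further subtree

> [Hub_l; [·, Φ, val(l,a′); the cell tests for the literals on c′]].

The names N_{i,ξᵢ} are fresh for each pattern test, and no other name depends on the ξᵢ.

For a detectable property χ, let Det(χ) be the Or of the trees [·,Φ; T], where T ranges over the tests for its patterns. Define

> Stop = [Start, Φ; Or_{l, a≠a′} [·, Φ, val(l,a); Det_{l,a′}(up(c) ≠ l and c ↛_{d(a′)} c′)]],
>
> Near_l = Or_{i∈[k]} [·, Φ; [Hub_l; Stop, [Markᵢ]]],
>
> End_l = [End, Φ; Or( [·, Φ; Det(up(c) = l)], [·, Φ; Det(c is not accepting), Near_l] )].

The *search cycle* has four *search nodes* [Go, Φ, ph(1,e₁), ph(2,e₂)]. Two search nodes that differ only in the l-th phase are joined through a *link*. This is a node named Link_l with End_l attached. Let Search denote the cycle, entered at phases (0,0), and put

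> Check = [Top; [Start, Φ; [Pick; [·, Φ; Det(c ≠ c₀)], Search]]].

The nodes Top and Pick count as Or nodes.

*The graph H.* Its *main nodes* are the pairs g ∈ Q², at parity 0. The node g has the val and ph labels of its two components, and all names except the Bit_z and Markᵢ.

- The four main nodes that agree outside component l share an *l-hub*. It is labelled Hub_l and Link_l and has Stop attached.
- Each main node has one adjacent *cell* per position. The cell has the dig labels of that position and the root names of all cell tests.
- Check is attached to one main node g⁰ with phases (0,0).

*The trees Kᵢ.* Fold H as follows, taking unions of labels.

- Merge the main nodes that agree in component i, and likewise the search nodes. For i > 2, merge all main nodes, and all search nodes. Their l-hubs, l-links and corresponding attachments are merged with them.
- Merge the cells of a main node that have the same i-th digit.
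- In pattern tests, merge the alternatives at each level other than i, subtree by subtree.

The result is a tree of polynomial size. For i ≤ 2, the main nodes share one i-hub and each has a private hub of the other kind, and the links behave in the same way. Write xⁱ for the image of x ∈ H. The root is the image of g⁰. We obtain Kᵢ by five additions.

1. Main nodes get the name Markᵢ and live j-switches for all j ≠ i.
2. For each z, each cell gets a *bit node*. It is ⟨{Bit_z,Zero},∅⟩ if i = 1, and ⟨{Bit_z},{1}⟩ otherwise.
3. Each hub gets the neighbour ⟨{End},[k]⟩.
4. Each main node gets the *gates* in the table as neighbours. A gate has the wild neighbours ⟨L,[k]⟩ and U_j = ⟨Λ,[k]∖{j}⟩ for j ∈ [k].
5. Every non-wild node gets *padding*. This consists of the neighbours ⟨all data labels,[k]⟩ and ⟨{Start},[k]∖{j}⟩ for j ∈ [k].

| Gate | Its labels | L |
|---|---|---|
| choice gate, for each Or name N and each root name N′ of an alternative of N | N | Λ∖{N′} |
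| end gate, for l = 1,2 | Link_l | Λ∖{End} |
| stop gate, for l = 1,2 | Hub_l, Link_l | {End} |

We identify x ∈ H with (x¹,…,x^k). The labels common to these entries are exactly the labels of x.

*Local shapes.* Let λ(x) require the labels of x, Esc, ∃r_j.⊤ for its dead switches, and ◇ of each padding shape. In addition it requires:

- at a hub, ◇⟨{End},[k]⟩;
- at a cell, ◇Choice_z for each z, where Choice_z = ⟨{Bit_z},∅⟩ ∧ ∃r₁\*.⟨{Bit_z,Zero},∅⟩;
- at a main node, ◇ of the δ-description of each gate with its wild neighbours, and ∃r_j\*.δ(K_j,x^j) for each j.

The shape λ(x) holds at every xⁱ and at the node of Ω with the same parity. Each starred conjunct listed here is witnessed by the node itself or by a sink.

A *certificate* is a set of pairs (x,v), with x ∈ H, that has two properties. First, v satisfies λ(x). Second, each neighbour of x in H is paired with, or covered by, a neighbour of v.

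**Lemma 8.** *If (x,v) belongs to a certificate, then v covers x.*

*Proof.* Apply Lemma 6. Item 1 is clear. Item 3 holds by (c) at main nodes and by (b) elsewhere. For item 2, let u be a neighbour of (x¹,…,x^k).

Suppose that all entries of u have the same kind: main node, l-hub, cell, search node, l-link, or the same place in a test when the ξᵢ are ignored. Then u is a neighbour of x in H, since coordinate i independently chooses the i-th component, the i-th digit, or ξᵢ. The certificate handles u.

In all other cases, λ(x) supplies a neighbour that covers u.

- If an entry is padding or was added in item 3, use Corollary 1 on that entry.
- If uᵢ is a gate, its description covers it by Lemma 6. Its wild neighbours are covered by their own shapes, and its main neighbour by Uᵢ.
- If all entries are bit nodes named Bit_z, then Choice_z covers u by Lemma 6, using (c) for j = 1.
- If some uᵢ is a main node and another entry is a test node named Start, then ⟨{Start},[k]∖{i}⟩ covers these two entries by Corollary 1.
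- Otherwise the entries share no name, by inspection of the construction. The padding with all data labels covers u. ∎

### 6.4 Correctness

For a finite test T, say that v *passes* T if v satisfies the shape that describes T using λ at each node and ◇ for each edge.

Suppose that v satisfies λ of a main node and passes one alternative of a finite Or test. Then the choice gate for that alternative passes the whole Or, because its wild neighbour passes all the other alternatives.

**Lemma 9.** *If M rejects, then p is bounded.*

*Proof.* Unfold the main nodes and hubs of H from g⁰, without backtracking, into a tree 𝕋. Write g(w) for the main node of H that w copies, and count levels in main nodes. Let C describe the first 2^{n+3} levels, together with their cells and the Stop tests at their hubs, using λ at each node. Then C holds at p.

Let μ be a match of C in some graph. We show that the image of the root covers g⁰, which makes C a witness.

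Call a main node w *settled* if μ(w) has no r_j-successor for some j. Then μ(w) itself satisfies δ(K_j,g(w)^j). So it covers g(w) and passes [Mark_j]. Unsettled nodes satisfy Φ.

Define a row c_w as follows. Its z-th bit at a position is 1 iff the witness of Choice_z at that cell has an r₁-successor. If the bit is 0, this witness has the label Zero.

Let w, w′ be distinct main nodes at an l-hub, and let d be the direction in the l-th component of g(w′). Call (w,w′) an *error* if up(c_w) ≠ l and c_w ↛_d c_{w′}. If both nodes of an error are unsettled, then μ(w) passes Stop.

*Claim. If w is unsettled, has level at most 2^{n+1}, and g(w) = g⁰, then a neighbour of μ(w) covers Pick.*

If c_w ≠ c₀, then μ(w) passes the first alternative of Pick. Its match and the corresponding choice gate form a certificate. The gate's wild neighbour covers the other two neighbours of Pick.

Otherwise c_w = c₀ ∉ Acc. Put w₀ = w, and suppose that wᵢ is unsettled and its row c is outside Acc. Then c is not accepting, and for some d it has no d-successor in Acc. Let l ≠ up(c). Let w′ be the node at the l-hub of wᵢ whose l-th component has direction d and the opposite phase.

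- If w′ is settled, then μ(wᵢ) passes End_l. The hub supplies Stop, and μ(w′) supplies a mark.
- If w′ is unsettled and (wᵢ,w′) is an error, then μ(wᵢ) again passes End_l. At the stop gate, μ(wᵢ) supplies Stop and U₁ supplies a mark.
- Otherwise c →_d c_{w′} and c_{w′} ∉ Acc. Continue with w_{i+1} = w′.

The sequence ends in fewer than 2^n steps. Each μ(wᵢ) also passes End_l for l = up(c_{wᵢ}).

We form a certificate. Pair each μ(wᵢ) with the search node that has the phases of g(wᵢ), and treat the neighbours of that search node as follows.

- If μ(wᵢ) passes End_l, pair the l-link with the end gate and add the match of End_l. The gate's wild neighbour covers both search nodes at the link.
- Otherwise pair the l-link with the image of the hub between wᵢ and w_{i+1}. There ⟨{End},[k]⟩ covers the root of End_l.
- At phases (0,0), pair Pick with the choice gate for Go.

Lemma 8 proves the claim.

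Call w *active* if w and all main nodes above it are unsettled, and no image of a main node strictly above it passes Stop. We bound the level of such a node.

Consider a simple path with rows c⁰,…,c^m and alternating hub indices l₁,…,l_m, with no error between consecutive nodes. Let j be least with up(c^j) ≠ l_{j+1}, or j = m if there is none. By Lemma 7(2), the rows c^j,…,c^m form a chain. So do c^{j−1},…,c⁰, since up(cⁱ) = l_{i+1} ≠ lᵢ for 1 ≤ i < j. Hence m < 2^{n+1}, and active nodes have level at most 2^{n+1}.

Finally, take the following pairs for each active w.

- Pair g(w) and its cells with their images under μ.
- If μ(w) passes Stop, pair both hubs of g(w) with the stop gates and add the matches of Stop at μ(w). The main nodes at these hubs are covered by U₁.
- Otherwise pair both hubs and their Stop tests with their images under μ. All main nodes at these hubs are active or settled.
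- If g(w) = g⁰, pair Top with its choice gate and the Start node of Check with μ(w). The claim handles Pick.

These pairs form a certificate. The root is active or settled, so its image covers g⁰. ∎

**Lemma 10.** *If M accepts, then p is not bounded.*

*Proof.* Fix a finite tree of rows that witnesses c₀ ∈ Acc. We use it to select finitely many *real* main nodes w of 𝕋, with rows c_w. The root is real and carries the root of the witness. If w carries an inner node of the witness and l ≠ up(c_w), then the three other nodes at its l-hub are real. These *children* carry the left or right successor according to their l-th component. By Lemma 7(2), the selection moves away from the root.

Build an infinite decorated tree K from the real nodes, their hubs and their cells, labelled as in H.

- Real nodes get all gates, and all their switches are live.
- Cells get bit nodes that encode c_w: ⟨{Bit_z,Zero},∅⟩ for 0 and ⟨{Bit_z},{1}⟩ for 1.
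- Hubs get ⟨{End},[k]⟩ and ⟨{Start},[k]⟩. A hub with only one real neighbour also gets U₁.
- Each real copy of g⁰ gets a copy of the path Top, Start, Pick. It leads to a search node with phases (0,0) on a two-way infinite unrolling of the search cycle.
- On that unrolling, links get ⟨{End},[k]⟩ instead of End_l. The other nodes with phases (0,0) get private Pick neighbours. Every copy of Pick gets ⟨Λ∖{Go},[k]⟩.
- All non-wild nodes get padding.

Pairing each copied node with its original gives a certificate in G(K). So p ≼ root.

Suppose that C is a witness. It holds at the root of G(K), and hence at the root of some finite subgraph I. Then p ≼ root holds in I. Say that x ∈ H of parity σ is *matched* at v if (σ,x¹,…,x^k) ≼ v in I. Matching preserves labels, the r_j-successors demanded by dead switches, and neighbours. No U_j and no padding node can match a named node with Φ.

(a) Let an Or node other than Top be matched next to a real node w. It is matched at a choice gate, whose wild neighbour lacks the name of one alternative. That alternative is matched at w.

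(b) A cell test can only be matched at a cell of the specified position and at that cell's bit nodes. With (a), a one-row test Det(χ) matched next to w shows that c_w satisfies χ.

In a two-row test within Stop, the node labelled val(l,a′) can only be matched at another real node on the l-hub of w. The detected property gives up(c_w) ≠ l, so this node is a child of w, and its row is a correct successor. This contradicts the other half of the property. So Stop is matched at no real node.

(c) If l ≠ up(c_w), then End_l is not matched at w. Its first alternative fails. Its second makes c_w non-accepting, so w has children and no neighbour of its l-hub has a mark. The only other node named Hub_l next to w is the stop gate. There Stop could only be matched at w, contrary to (b).

(d) No search node is matched at a real node. Otherwise take such a node w of maximal level, and let l ≠ up(c_w). By (c), the l-link is not matched at the end gate. At the stop gate or the hub, the next search node needs Go, Φ and the opposite phase. Only a child of w qualifies, contradicting maximality.

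Now follow Check from the root. Its Start node is matched at the root or at the attached copy of Start. The root is excluded by (a), (b) and (d), since its row is c₀.

From the copy of Start, the match must continue through the copy of Pick onto the infinite unrolling. There the names and phases force every step around the search cycle to advance in the same direction. So I is infinite, a contradiction. ∎

**Theorem 3.** *Under WFS, STS and SUS, ELI\* MSF existence is 2ExpTime-complete. For every fixed bound of at least three on |𝒫|, it is ExpTime-complete. Both lower bounds hold with an empty catalogue, no negative examples and an unrestricted signature.*

*Proof.* Theorem 2 gives the upper bounds. The instance above is computable in polynomial time and has k+1 positive examples. By Lemmas 2, 9 and 10, it has an MSF iff M rejects. Both classes are closed under complement, so the two choices of b and k after Lemma 7 give the lower bounds. ∎

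## 7 Conclusions and Future Work

Fitting existence has the same complexity throughout the range from ELI to negation-free SHACL. Most specific fittings behave differently: adding reachability to ELI raises their existence problem from ExpTime to 2ExpTime. Allowing any finite set of regular paths causes no further increase.

Our lower bound needs three positive examples, and we leave the case of two open. We also leave open MSF existence with counting, and with all regular paths available at once.
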